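# CANTOR PARTS OF OPTIMAL CONTROLS OF BOUNDED VARIATION IN ANALYTIC PROBLEMS WITH CONTINUOUS INEQUALITY CONSTRAINTS: ONE INPUT VERSUS TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems that penalize changes in the control are naturally posed over functions of bounded variation. Such a function may have a Cantor part, that is, it may vary continuously on a set of times of measure zero. We ask whether an optimal control ever needs one. For problems with real analytic data, continuous inequality constraints and a total variation cost, the answer depends on the number of inputs. With one input, if an optimal control of bounded variation exists, then there is one that has no Cantor part and is analytic on an open dense set. No constraint qualification, convexity or genericity is required. Under a Lie bracket condition at the initial point, every locally optimal control has these properties. With two inputs, there is a problem with polynomial data whose unique optimal control has the Cantor function as its second component.

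*2020 Mathematics Subject Classification.* Primary: 49N60; Secondary: 49K15, 26A45.

*Key words and phrases.* Optimal control, Continuous inequality constraints, Total variation, Cantor function, Control parameterization.

## 1. Introduction.

In many control systems, each adjustment of the input has a price. This is commonly modelled by adding the total variation of the control to the cost [16], a device that is also used to suppress chattering [3]. The admissible controls are then the functions of bounded variation.

Such problems can be solved by control parameterization, which replaces the control by a piecewise-constant function. For continuous inequality constraints on both the state and the control, convergence of this method was proved in [9] for piecewise continuous controls. Loxton, Lin, Rehbock and Teo [8] extended it to controls of bounded variation, under a strict feasibility assumption. This class allows infinitely many jumps. It also contains functions with a *Cantor part*, the standard example being the Cantor function, or devil's staircase. How much of this class is actually needed? In particular, can a problem with analytic data force its optimal control to be a devil's staircase?

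To our knowledge, this question has not been considered. The closest result is due to Sussmann [15]. For analytic systems that are affine in a scalar input, he showed that any transfer achieved by a measurable control can be achieved by one that is analytic on an open dense set, and he asked how much more regularity holds in general. His theorem does not exclude the Cantor function, which is analytic on an open dense set of full measure. Boarotto and Sigalotti [2] proved smoothness outside a countable set, but only for time-optimal controls of generic single-input affine systems without state constraints. In the numerical analysis of total variation problems, the structure of the optimal control is usually obtained from an assumption on the adjoint, as in [7]. Cantor parts have also been excluded for certain minimum time functions [4], which is a statement about the value function rather than the control.

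In this paper, we show that for analytic problems the dividing line lies between one input and two. With one input, any feasible control of bounded variation can be replaced by a feasible control that has no Cantor part, is analytic on an open dense set, and costs no more. Unlike [15], this result starts from a control of bounded variation. In return, its conclusion is stronger, and it allows nonlinear dependence on the control, arbitrary analytic state-control constraints, and the variation cost. We also give two conditions under which a locally optimal control must itself have these properties, and we show that infinitely many jumps can be unavoidable. With two inputs, we construct a polynomial problem, satisfying the strict feasibility assumption of [8], whose unique optimal control has the Cantor function as a component.

Several ideas are borrowed. The overall plan for one input follows [15]: an irregular control cannot satisfy a nontrivial analytic relation, and so it can be exchanged for a simpler one. Lemma 3.3 is akin to the theory of universal inputs [13, 14]. The new ingredients are the use of times at which the control has infinite slope, and an exchange that respects both the constraints and the total variation. The two-input construction glues bump solutions of an algebraic differential equation, as in Rubel [11], and encodes Diophantine equations in differential equations, as in Denef and Lipshitz [6].

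## 2. Problem Formulation.

We study the system

$$\dot x(t)=f(t,x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x^0, \tag{1}$$

with state $x(t)\in\mathbb R^n$ and control $u(t)\in\mathbb R^r$. The symbol $\bigvee_0^T u$ stands for the sum of the total variations of the components of $u$. We assume that (1) has a solution $x(\cdot|u)$ on $[0,T]$ whenever this sum is finite. The linear growth condition on $f$ used in [8] is sufficient for this.

The constraints and the cost are

$$h_j(t,x(t|u),u(t))\ge 0,\quad t\in[0,T],\quad j=1,\dots,q, \tag{2}$$

$$J(u):=\Phi(x(T|u))+\int_0^T\mathcal L(t,x(t|u),u(t))\,dt+\gamma\bigvee_0^T u, \tag{3}$$

where $\gamma\ge0$ and all given functions are continuously differentiable.

Let $\mathcal V$ be the set of controls of bounded variation that are right-continuous on $[0,T)$ and left-continuous at $T$. Replacing a control by its one-sided limits puts it in $\mathcal V$ without changing the state or increasing the variation [8, Theorem 5.1], and (2) is preserved by continuity. We therefore work in $\mathcal V$. A control in $\mathcal V$ is *feasible* if it satisfies (2), and *strictly feasible* if each left-hand side of (2) has a positive infimum.

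**Problem P.** *Find a feasible control at which $J$ is smallest.*

A feasible control is *locally optimal* if it minimizes $J$ among the feasible controls within some uniform distance of it. Problem P is *analytic* if $f$, $\mathcal L$ and $h_1,\dots,h_q$ are real analytic on $\mathbb R\times\mathbb R^n\times\mathbb R^r$.

The convergence theorem of [8] uses the following condition. Our regularity results do not need it, and all of our examples satisfy it.

**Assumption 1.** Every optimal control $u^*$ admits a control $\bar u$ such that $s\bar u+(1-s)u^*$ is strictly feasible for all $s\in(0,1]$.

For a scalar $u\in\mathcal V$, let $Du$ be the measure with $Du((a,b])=u(b)-u(a)$, and let $Du=\mu^+-\mu^-$ be its Jordan decomposition. Then $\bigvee_a^b u=|Du|((a,b])$. The measure $Du$ is the sum of an absolutely continuous part, an atomic part, and a non-atomic singular part. The last of these is the *Cantor part* of $u$. Functions without a Cantor part form the class SBV [1].

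## 3. Preliminary Results.

In Sections 3–5, we take $r=1$. Given $u\in\mathcal V$, call $t\in[0,T)$ a *steep time* if

$$\lim_{s\to t+}\frac{|u(s)-u(t)|}{s-t}=\infty .$$

A set $E\subset[0,T]$ is *rough* for $u$ if at least one of the following holds:

- (R1) $E$ contains uncountably many steep times.
- (R2) $E$ contains a nonempty open interval on no open subinterval of which $u$ is analytic.

We call $u$ *tame* if $[0,T]$ is not rough. Thus a tame control has at most countably many steep times and is analytic on an open dense set.

**Lemma 3.1.** *A tame control has no Cantor part.*

*Proof.* By de la Vallée Poussin's decomposition theorem [12, Chapter IV, §9], the Cantor part is concentrated on the continuity points at which $u$ has derivative $+\infty$ or $-\infty$. These points are steep times, and a non-atomic measure concentrated on a countable set is zero. □

A set is *right-closed* if it contains the limit of each of its decreasing sequences. Closed sets and zero sets of right-continuous functions are examples.

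**Lemma 3.2.** *Let $u\in\mathcal V$.*

(a) *If a rough set $E$ is covered by right-closed sets $E_1,\dots,E_l$, then some $E\cap E_i$ is rough.*

(b) *If $(a,b)$ is rough, then so is $(a,b)\cap\operatorname{supp}\mu^+$ or $(a,b)\cap\operatorname{supp}\mu^-$.*

*Proof.* Part (a) is clear in case (R1). In case (R2), let $I\subset E$ be the interval concerned. Either $I\subset E_1$, or there is a point $t\in I\setminus E_1$. In the latter case some interval $(t,t+\delta)\subset I$ misses $E_1$, and we repeat the argument on it with $E_2,\dots,E_l$.

For part (b), note that $u$ is locally constant outside $\operatorname{supp}|Du|$. Hence $(a,b)\cap\operatorname{supp}|Du|$ is rough, and part (a) applies. □

The next lemma is an identity theorem. It shows that an analytic relation that holds on a rough set holds at all times and for all controls.

Let $F:\mathbb R^d\times\mathbb R\to\mathbb R^d$ and $g:\mathbb R^d\times\mathbb R\to\mathbb R$ be analytic functions of $(y,w)$. Write $F^w:=F(\cdot,w)$ and $F^w\psi:=\nabla\psi\cdot F^w$. Let $Z\subset\mathbb R^d$ be the common zero set of the functions

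$$F^{w_k}\cdots F^{w_1}g(\cdot,w_0),\qquad k\ge0,\quad w_0,\dots,w_k\in\mathbb R. \tag{4}$$

**Lemma 3.3.** *Let $u\in\mathcal V$, and let $y$ solve $\dot y=F(y,u)$ on $[0,T]$.*

(a) *If $y(t_0)\in Z$ for some $t_0$, then $y(t)\in Z$ for all $t\in[0,T]$.*

(b) *If $g(y(t),u(t))=0$ on a set that is rough for $u$, then $y(t)\in Z$ for all $t\in[0,T]$.*

*Proof.* Along an integral curve of $F^w$ through a point of $Z$, each function (4) is analytic in time and has zero Taylor series at that point. Thus part (a) holds for piecewise-constant controls. A general $u\in\mathcal V$ is a uniform limit of such controls [8, Lemma 4.8], and the corresponding solutions through $(t_0,y(t_0))$ converge to $y$. Since $Z$ is closed, part (a) follows.

For part (b), we may assume that the rough set $E$ is either an uncountable set of steep times or an interval as in (R2). For an analytic function $\psi(y,w)$, put

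$$E_\psi:=\{t\in E:\ \psi(y(t),u(t))=0\}.$$

Let $\mathcal Z$ be the set of those $\psi$ for which $E\setminus E_\psi$ is countable. Then $g\in\mathcal Z$. As for any subset of $\mathbb R$, all but countably many points of $E_\psi$ are limits of strictly decreasing sequences in $E_\psi$. We establish three closure properties of $\mathcal Z$.

*First, if $\psi\in\mathcal Z$, then $\partial_w\psi\in\mathcal Z$.* In case (R1), let $t_i\downarrow t$ with $t_i,t\in E_\psi$. Since $y$ is Lipschitz and $u$ is right-continuous,

$$0=\big(\partial_w\psi(y(t),u(t))+o(1)\big)\big(u(t_i)-u(t)\big)+O(t_i-t).$$

We divide by $u(t_i)-u(t)$ and use the steepness of $t$ to obtain $\partial_w\psi(y(t),u(t))=0$.

In case (R2), right-continuity gives $E_\psi=E$. Suppose that $\partial_w\psi(y(t),u(t))\ne0$ for some $t\in E$. By the implicit function theorem, $u=\varphi(y)$ on an interval $[t,t+\delta)$, with $\varphi$ analytic. Then $y$ solves an analytic differential equation there, so $u$ is analytic on $(t,t+\delta)$. This contradicts (R2).

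*Second, if $\psi\in\mathcal Z$, then $\psi(\cdot,w_0)\in\mathcal Z$ for each fixed $w_0$.* By the first property, all $w$-derivatives of $\psi$ lie in $\mathcal Z$. Hence, for all but countably many $t\in E$, the analytic function $\psi(y(t),\cdot)$ has zero Taylor series at $u(t)$ and so vanishes on $\mathbb R$.

*Third, if $\psi\in\mathcal Z$ does not depend on $w$, then $\nabla\psi\cdot F\in\mathcal Z$.* Indeed, the right derivative of $\psi(y(\cdot))$ at $t$ is $\nabla\psi(y(t))\cdot F(y(t),u(t))$. It vanishes whenever $t\in E_\psi$ is the limit of a strictly decreasing sequence in $E_\psi$.

By the second and third properties, every function (4) lies in $\mathcal Z$. Only countably many of them have rational $w_0,\dots,w_k$, and $E$ is uncountable. Thus these functions all vanish at $y(t_0)$ for some $t_0\in E$. By continuity in the $w_i$, we have $y(t_0)\in Z$, and part (a) applies. □

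## 4. Exact Control Parameterization.

In this section and the next, Problem P is analytic. We show that on a short rough interval, a piecewise-constant control can reproduce the final state and the running cost *exactly*, with no increase in variation.

Adjoin the time and the accumulated running cost $c$ to the state:

$$y:=(t,x,c),\qquad F(y,w):=\big(1,f(t,x,w),\mathcal L(t,x,w)\big),\qquad y^0:=(0,x^0,0).$$

Let $y(\cdot|u)$ solve $\dot y=F(y,u)$ with $y(0)=y^0$. Let $\mathcal G$ be the Lie algebra generated by the fields $F^w$, $w\in\mathbb R$, with bracket $[G,H]=DH\,G-DG\,H$. Let $\mathcal G_0$ be the span of the fields

$$[F^{w_1},[\dots,[F^{w_k},F^w-F^{w'}]\dots]],\qquad k\ge0. \tag{5}$$

Then $\mathcal G=\mathbb RF^0+\mathcal G_0$, and each field in $\mathcal G_0$ has time component zero. We write $\mathcal G(\xi)$ and $\mathcal G_0(\xi)$ for the spaces of values at a point $\xi$.

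Nagano's theorem [10] states that every point of $\mathbb R^{n+2}$ lies on an analytic submanifold $M$ whose tangent space at each $\xi\in M$ is $\mathcal G(\xi)$. After shrinking, $M$ is embedded and closed in an open set $U$. Since each $F^w$ is tangent to $M$, a trajectory that meets $M$ remains in $M$ for as long as it remains in $U$.

Fix $u\in\mathcal V$. An interval $[a,b]\subset(0,T)$ is *short* if $y([a,b]|u)$ lies in one such $M$. Every time in $(0,T)$ is interior to a short interval, and subintervals of short intervals are short. The slice $M_b:=M\cap\{t=b\}$ is a manifold with tangent spaces $\mathcal G_0(\xi)$. If $v=u$ on $[0,a]$ and $v$ is uniformly close enough to $u$, then $y(b|v)\in M_b$.

Given $b\in(0,T]$ and $\eta\in\mathbb R^{n+2}$, define $\lambda$ and $z$ on $[0,T]$ by

$$\dot y=F(y,u),\qquad \dot\lambda=-\partial_yF(y,u)^\top\lambda,\qquad \dot z=-\lambda^\top\partial_wF(y,u), \tag{6}$$

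where $y=y(\cdot|u)$, $\lambda(b)=\eta$ and $z(b)=0$. If $\omega(t)=\nu((0,t])$ for a finite signed measure $\nu$, then the variational equation and Fubini's theorem give

$$\frac{d}{ds}\Big|_{s=0}\eta^\top y(b|u+s\omega)=\int_0^b\lambda^\top\partial_wF(y,u)\,\omega\,dt=\int_{(0,b]}z\,d\nu. \tag{7}$$

Note that (6) is itself an analytic single-input system, with state $(y,\lambda,z)$. Its vector fields $\tilde F^w$ satisfy

$$\tilde F^w\big(\lambda^\top G(y)\big)=\lambda^\top[F^w,G](y) \tag{8}$$

for every analytic vector field $G$.

Now suppose that $[a,b]$ is short and $(a,b)$ is rough. Using Lemma 3.2(b), let $\mu$ be the restriction to $(a,b)$ of $\mu^+$ or $\mu^-$, chosen so that $(a,b)\cap\operatorname{supp}\mu$ is rough. Let $\mathcal B$ be the space of bounded Borel functions $\phi$ with $\int\phi\,d\mu=0$. For $\phi\in\mathcal B$, put

$$\omega_\phi(t):=\int_{(0,t]}\phi\,d\mu,\qquad \Lambda\phi:=\frac{d}{ds}\Big|_{s=0}y(b|u+s\omega_\phi).$$

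Each $\omega_\phi$ vanishes outside $(a,b)$.

**Lemma 4.1.** *The range of $\Lambda$ is $\mathcal G_0(y(b|u))$, the tangent space of $M_b$ at $y(b|u)$.*

*Proof.* The perturbed endpoints lie in $M_b$, so the range is contained in the tangent space. Let $\eta$ be orthogonal to the range. By (7), $\int z\phi\,d\mu=0$ for all $\phi\in\mathcal B$. Hence $z$ equals a constant $z_0$ almost everywhere with respect to $\mu$, and by continuity on all of $\operatorname{supp}\mu$.

Apply Lemma 3.3(b) to system (6) with $g=z-z_0$. Since $\tilde F^wg=-\lambda^\top\partial_wF(y,w)$, it follows from (8), evaluated at time $b$, that

$$\eta^\top[F^{w_1},[\dots,[F^{w_k},\partial_wF(\cdot,w)]\dots]](y(b|u))=0$$

for all $k\ge0$ and all $w,w_1,\dots,w_k$. Integration in $w$ shows that $\eta$ is orthogonal to every field (5) at $y(b|u)$. The two spaces therefore coincide. □

**Theorem 4.2.** *Let $[a,b]$ be short, let $(a,b)$ be rough, and let $\epsilon>0$. Then every point of $M_b$ sufficiently close to $y(b|u)$ equals $y(b|v)$ for some $v\in\mathcal V$ such that:*

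(a) *$v=u$ outside $(a,b)$.*

(b) *$v$ is piecewise-constant on $[a,b)$, with finitely many pieces.*

(c) *$\sup|v-u|\le\epsilon$.*

(d) *$\bigvee_a^b v\le\bigvee_a^b u$.*

*Proof.* By Lemma 4.1, there are $\phi_1,\dots,\phi_l\in\mathcal B$ whose images under $\Lambda$ form a basis of the tangent space of $M_b$. We allow $l=0$. For $s\in\mathbb R^l$, put $u_s:=u+\sum_i s_i\omega_{\phi_i}$.

Choose a chart $\Gamma$ of $M_b$, centred at $y(b|u)$, such that $\Psi(s):=\Gamma(y(b|u_s))$ has the identity as its derivative at $0$. Fix $\rho>0$ so small that, for $\|s\|\le\rho$, we have $y([a,b]|u_s)\subset U$, the point $\Psi(s)$ is defined, and

$$\|\Psi(s)-s\|\le\tfrac13\rho,\qquad \sup\Big|\sum_i s_i\phi_i\Big|\le1,\qquad \sup|u_s-u|\le\tfrac12\epsilon .$$

Passing from $u$ to $u_s$ multiplies the part $\mu$ of $\mu^\pm$ by the factor $1\pm\sum_i s_i\phi_i\in[0,2]$, and leaves its mass unchanged. Hence

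$$|Du_s|\le2|Du|,\qquad \bigvee_a^b u_s=\bigvee_a^b u. \tag{9}$$

Let $0<\delta\le\epsilon/4$. Every point has a punctured neighbourhood of $|Du|$-measure at most $\delta$. By compactness, there are knots $a=\tau_0<\dots<\tau_p=b$ with $|Du|((\tau_{k-1},\tau_k))\le\delta$ for each $k$. Define

$$v_s(t):=u_s(\tau_{k-1}),\quad t\in[\tau_{k-1},\tau_k),\quad k=1,\dots,p,$$

and $v_s:=u$ elsewhere. By (9), $\sup|v_s-u_s|\le2\delta$ and

$$\bigvee_a^b v_s=\sum_{k=1}^p|u_s(\tau_k)-u_s(\tau_{k-1})|\le\bigvee_a^b u.$$

Thus each $v_s$ satisfies (a)–(d).

For small $\delta$, the map $\Psi_\delta(s):=\Gamma(y(b|v_s))$ is defined and continuous on the ball $\|s\|\le\rho$, and it differs from $\Psi$ by at most $\rho/3$. If $\|\xi\|\le\rho/3$, then $s\mapsto s-\Psi_\delta(s)+\xi$ maps this ball into itself. Brouwer's theorem gives a fixed point $s$, at which $\Psi_\delta(s)=\xi$. □

## 5. Main Regularity Results.

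Theorem 4.2 preserves feasibility only where the constraints leave room for a perturbation. We first show that this is where all the roughness lies.

Call the constraint $h_j$ *void* if $h_j(t,x(t|v),v(t))=0$ for all $t\in[0,T]$ and all $v\in\mathcal V$. Void constraints are satisfied automatically. For a feasible control $u$, let $\Omega$ be the open set of times in $(0,T)$ having a neighbourhood on which every non-void constraint function, evaluated along $u$, has a positive lower bound.

**Lemma 5.1.** *The set $[0,T]\setminus\Omega$ is not rough for $u$.*

*Proof.* The set $E_j:=\{t:h_j(t,x(t|u),u(t))=0\}$ is right-closed. If it is rough, then Lemma 3.3(b) with $g=h_j$ gives $y^0\in Z$. By Lemma 3.3(a), every trajectory from $y^0$ then lies in $Z$, so $h_j$ is void. By Lemma 3.2(a), the union $E$ of the sets $E_j$ over the non-void constraints is therefore not rough.

Let $t\in(0,T)\setminus E$. Then $\Omega$ contains an interval $(t,t+\delta)$, and it contains $t$ itself if $u$ is continuous at $t$. Hence every open interval in $[0,T]\setminus\Omega$ lies in $E$, and so do all but countably many points of $[0,T]\setminus\Omega$. Neither (R1) nor (R2) can hold. □

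Write $\Omega$ as a countable union of short intervals $I_i=[a_i,b_i]$, $i\ge1$, with disjoint interiors. By compactness, the non-void constraints have a positive lower bound on each $I_i$. Any sufficiently small uniform change of $u$ on $(a_i,b_i)$ therefore preserves (2) on $I_i$.

**Theorem 5.2.** *Let Problem P be analytic with $r=1$. For every feasible control $u$ and every $\epsilon>0$, there is a tame feasible control $v$ with the same terminal state and the same integral cost as $u$, such that*

$$\sup|v-u|\le\epsilon,\qquad \bigvee_0^T v\le\bigvee_0^T u.$$

*In particular, $J(v)\le J(u)$.*

*Proof.* For each $i$ such that $(a_i,b_i)$ is rough, apply Theorem 4.2 on $I_i$ with target $y(b_i|u)$. Use a tolerance

$$\epsilon_i\le\min\big\{\epsilon/i,\ \operatorname{dist}(I_i,[0,T]\setminus\Omega)\big\}$$

that is small enough to preserve (2) on $I_i$. Let $v$ be the result of making all of these replacements, and $v^l$ the result of making those with $i\le l$.

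Each replacement returns the trajectory to $y(b_i|u)$. Hence $v^l$ is feasible, $y(T|v^l)=y(T|u)$, and $\bigvee_0^Tv^l\le\bigvee_0^Tu$. Since $v^l\to v$ uniformly and total variation is lower semicontinuous, $v$ belongs to $\mathcal V$ and has the same three properties.

It remains to show that $v$ is tame. No interval $(a_i,b_i)$ is rough for $v$, by construction. The choice of $\epsilon_i$ gives

$$|v(s)-u(s)|\le|s-t|,\qquad s\in[0,T],\quad t\in[0,T]\setminus\Omega .$$

Thus $u$ and $v$ have the same values and the same steep times outside $\Omega$. By Lemma 5.1, $[0,T]\setminus\Omega$ is not rough for $v$. This set and the intervals $(a_i,b_i)$ cover all but countably many times, so $v$ has at most countably many steep times. Finally, any open interval either lies in $[0,T]\setminus\Omega$ or meets some $(a_i,b_i)$. In both cases it has a subinterval on which $v$ is analytic. □

Let $e:=(0,\dots,0,1)\in\mathbb R^{n+2}$ be the direction of the accumulated cost. Our main result for one input is the following.

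**Theorem 5.3.** *Let Problem P be analytic with $r=1$.*

(a) *Every optimal control is a uniform limit of tame optimal controls. Thus, if an optimal control exists, then there is one that has no Cantor part and is analytic on an open dense set.*

(b) *If $e\in\mathcal G(y^0)$, then every locally optimal control is tame.*

(c) *If $\gamma>0$, then every strictly feasible, locally optimal control is tame.*

*Proof.* Part (a) follows from Theorem 5.2 and Lemma 3.1.

For part (b), let $u$ be feasible but not tame. By Lemma 5.1 and the covering argument that ends the previous proof, some $(a,b)=(a_i,b_i)$ is rough.

We claim that $e\in\mathcal G(y(b|u))$. Otherwise, choose $\eta$ orthogonal to this space with $\eta^\top e=1$, and solve (6). For any $G\in\mathcal G$, equation (8) allows us to apply Lemma 3.3(a) to system (6) with $g=\lambda^\top G(y)$ and $t_0=b$. This gives $\lambda(0)^\top G(y^0)=0$, and hence $\lambda(0)^\top e=0$. But $\lambda^\top e$ is constant, because $F$ does not depend on $c$. This contradiction proves the claim.

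Choose $G\in\mathcal G$ with $G(y(b|u))=e$. Since $G$ does not depend on $c$, the line $\sigma\mapsto y(b|u)-\sigma e$ is an integral curve of $-G$. It therefore lies in $M_b$ for small $\sigma$. By Theorem 4.2, there are feasible controls $v$, arbitrarily close to $u$, with no greater variation and with $y(b|v)=y(b|u)-\sigma e$ for some $\sigma>0$. Then $J(v)\le J(u)-\sigma$, so $u$ is not locally optimal.

For part (c), suppose that $u$ is strictly feasible, locally optimal and not tame. By Lemma 3.2(b), one of the measures $\mu=\mu^\pm$ has rough support. Let $\phi$ be any bounded Borel function, and put $\omega(t)=\int_{(0,t]}\phi\,d\mu$. For small $|s|$, the control $u+s\omega$ is feasible and has variation $\bigvee_0^Tu\pm s\int\phi\,d\mu$.

Take $b=T$ and $\eta=(0,\nabla\Phi(x(T|u)),1)$ in (6). Local optimality and (7) give $\int(z\pm\gamma)\phi\,d\mu=0$. Hence $z=\mp\gamma$ on $\operatorname{supp}\mu$. By Lemma 3.3(b), $z=\mp\gamma$ on all of $[0,T]$, which contradicts $z(T)=0$. □

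The condition in part (b) holds, for example, when $f(0,x^0,\cdot)$ is affine and $\mathcal L(0,x^0,\cdot)$ is not. In that case $F^w+F^{w'}-2F^{(w+w')/2}$ is a nonzero multiple of $e$ at $y^0$ for suitable $w$ and $w'$. Parts (a) and (b) also remain valid under arbitrary terminal state constraints, since their proofs never change $x(T)$.

## 6. Examples with One Input.

We now examine the limits of Theorem 5.3. From here on, $T=1$ and $x^0=0$. Let $\mathcal C$ be the Cantor function. A *gap* is one of the open intervals removed in constructing the middle-thirds Cantor set.

We use two pairs of constraints on a scalar control:

$$3t-2u\ge0,\qquad 2u-3t+1\ge0, \tag{10}$$

$$3t-u^3\ge0,\qquad 3(1-t)-(1-u)^3\ge0. \tag{11}$$

Each pair forces $u(0)\le0$ and $u(1)\ge1$. Hence $\bigvee_0^1u\ge1$, with equality exactly when $u$ is non-decreasing from $0$ to $1$. Each pair also confines $u$ between two continuous increasing functions that never meet. Taking $\bar u$ to be their average shows that Assumption 1 holds.

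The Cantor function satisfies (11), because $\mathcal C(t)^3\le8^{-k}\le3t$ on $[3^{-k-1},3^{-k}]$ and $1-\mathcal C(t)=\mathcal C(1-t)$.

First, take $\dot x=u$ and $\Phi=\mathcal L=0$, with constraints (11). Then $\mathcal C$ is one of many optimal controls. So without a further hypothesis, such as those in parts (b) and (c), we cannot claim that *every* optimal control is tame.

Next, replace $\mathcal L$ by $\sum_I\varphi_I(t)(u-\mathcal C_I)^2$. Here $I$ runs over the gaps, $\mathcal C_I$ is the value of $\mathcal C$ on $I$, and $\varphi_I$ is smooth, positive on $I$ and zero elsewhere. Scale the $\varphi_I$ so that their $C^k$ norms are summable for each $k$. Then $\mathcal L$ is $C^\infty$, and $\mathcal C$ is the unique optimal control. Thus, as in [15], analyticity cannot be weakened to smoothness.

Finally, "tame" cannot be strengthened to "piecewise continuous", even when the variation is penalized.

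**Theorem 6.1.** *Let $\dot x_1=u$ and $\dot x_2=x_1$, with constraints (10) and*

$$\mathcal L=\big(x_1-tu+\tfrac12u^2\big)^2,\qquad \Phi=(x_2-\kappa)^2 .$$

*There is a constant $\kappa$ such that, for every $\gamma>0$, optimal controls exist and each of them has infinitely many jumps.*

*Proof.* Let $\mathcal A$ be the set of feasible controls that are non-decreasing from $0$ to $1$ and satisfy

$$(u-t)^2=t^2-2x_1,\qquad t\in[0,1]. \tag{12}$$

Equation (12) says that $\mathcal L=0$. The set $\mathcal A$ contains $u(t)=t$. By Helly's selection theorem, $x_2(1|u)$ attains a minimum over $\mathcal A$, and we take this minimum as $\kappa$. The optimal cost is then $\gamma$, and the optimal controls are exactly the minimizers in $\mathcal A$.

Let $u\in\mathcal A$ and $d:=u-t$. By (12), $|d|$ is continuous, and it vanishes at $0$ and $1$. On a component $(\alpha,\beta)$ of $\{d\ne0\}$, differentiating (12) gives $|d|'=-\operatorname{sign}d$ almost everywhere. Since $d$ can only jump upward, it cannot pass from positive to negative values there. It follows that

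$$u=\alpha\ \text{ on }\big(\alpha,\tfrac{\alpha+\beta}2\big),\qquad u=\beta\ \text{ on }\big[\tfrac{\alpha+\beta}2,\beta\big). \tag{13}$$

At the midpoint, (10) gives $\beta\le3\alpha$, so $\alpha>0$.

If $u$ has finitely many jumps, then there are finitely many components, and so $u(t)=t$ on some interval $[0,2\delta]$ with $0<\delta<1/6$. Insert the step (13) with $\alpha=\delta$ and $\beta=2\delta$. The new control lies in $\mathcal A$. Its state $x_1=(t^2-d^2)/2$ is smaller on $(\delta,2\delta)$ and unchanged elsewhere. Hence $u$ is not optimal. □

## 7. A Problem with Two Inputs.

With two inputs, steepness of $u_2$ gives no information about derivatives with respect to $u_1$, and the proof of Lemma 3.3 breaks down. We show that the regularity result fails as well.

The first input will generate a function made of one small bump on each gap. An algebraic differential equation will force each bump to carry integers that specify the gap and the value of $\mathcal C$ on it. The second input will be required to copy that value. The auxiliary notation of this section is independent of Sections 3–5.

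**Lemma 7.1.** *There are an integer $m$ and polynomials $\Delta,n_1,\dots,n_4$ in $k\in\mathbb R^m$, with integer coefficients and with $n_i\ge1$, such that $a:=n_1/n_4$, $b:=n_2/n_4$ and $w:=n_3/n_4$ satisfy:*

(a) *If $k\in\mathbb Z^m$ and $\Delta(k)=0$, then $(a(k),b(k))$ is a gap on which $\mathcal C=w(k)$.*

(b) *Every gap arises in this way from some $k$ with distinct positive entries.*

*Proof.* Consider the quadruples of positive integers for which $(n_1/n_4,n_2/n_4)$ is a gap on which $\mathcal C=n_3/n_4$. They form a decidable set. The Davis–Putnam–Robinson–Matiyasevich theorem [5] states that every recursively enumerable set of tuples of positive integers is a coordinate projection of the set of positive integer zeros of a polynomial with integer coefficients. Take such a polynomial for our set.

Replace each unknown, including $n_1,\dots,n_4$, by an expression $1+\sum_{i=1}^4(2k_{2i-1}-k_{2i})^2$ in eight new variables, and call the result $\Delta$. Part (a) is immediate. By Lagrange's four-square theorem, these expressions take all positive integer values. They are unchanged when $(s,2s)$ is added to a pair $(k_{2i-1},k_{2i})$. Doing this to each pair in turn, with large integers $s$, gives part (b). □

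Define

$$\mathcal K:=\Big\{k\in\mathbb R^m:\ \Delta(k)=0,\quad (b-a)\prod_ik_i\prod_{i<j}(k_i^2-k_j^2)\ne0\Big\}.$$

A point $k\in\mathcal K\cap\mathbb Z^m$ is called a *label* of the gap $(a(k),b(k))$. Every gap has a label.

For $k\in\mathcal K$ and $\theta\in\mathbb R^m$, put $\omega_i:=2\pi k_i/(b-a)$ and

$$P_k(t):=(t-a)^2(t-b)^2\Big[1+\Big(t^{m+3}+\sum_{i=1}^mk_it^i\Big)^2\Big],$$

$$g(t):=P_k(t)+\sum_{i=1}^m\big(1-\cos(\omega_it+\theta_i)\big). \tag{14}$$

The polynomial $P_k$ is monic of degree $d:=2m+10$. Set $N:=d+4m+1$ and

$$Y_{k,\theta}(t):=A\,(1+\|k\|^2)^{-L}\,g(t)^{N+3}.$$

For a label, $0<a<b<1$ and $b-a\ge1/n_4(k)$. Hence the derivatives of $g^{N+3}$ up to order $N+2$ are bounded on $[0,1]$ by a polynomial in $\|k\|$, uniformly in $\theta$. We fix $A>0$ and the positive integer $L$ so that, for every label,

$$|Y_{k,\theta}^{(i)}(t)|\le\tfrac12(1+\|k\|^2)^{-m},\qquad t\in[0,1],\quad 0\le i\le N+2. \tag{15}$$

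For a function $Y$, write $jY(t):=(t,Y(t),\dots,Y^{(N)}(t))\in\mathbb R^{N+2}$. Let $S$ be the set of points $\xi=(t,k,c,s)\in\mathbb R^{1+3m}$ satisfying

$$k\in\mathcal K,\qquad c_i^2+s_i^2=1\ \ (i=1,\dots,m),\qquad P_k(t)+\sum_i(1-c_i)\ne0 .$$

For $\xi\in S$, choose $\theta$ with $c_i=\cos(\omega_it+\theta_i)$ and $s_i=\sin(\omega_it+\theta_i)$, and put $\iota(\xi):=jY_{k,\theta}(t)$. The map $\iota$ is rational in $\xi$, with denominators that do not vanish on $S$. The next lemma recovers the parameters from the derivatives.

**Lemma 7.2.** *There is a rational map $\mathcal D$ on $\mathbb R^{N+2}$, independent of the last coordinate, whose denominators do not vanish on $\iota(S)$ and which satisfies $\mathcal D(\iota(\xi))=\xi$ for all $\xi\in S$.*

*Proof.* Write $Y=Y_{k,\theta}$. Call a function on $S$ *readable* if it is a quotient of two polynomials in $t,Y,\dots,Y^{(N-1)}$ whose denominator has no zero on $S$. Readable functions are closed under sums, products and division by nowhere vanishing readable functions. We must show that each $k_i$, $c_i$ and $s_i$ is readable.

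We have $Y\ne0$ on $S$ and $g'/g=Y'/((N+3)Y)$. By induction, $g^{(i)}/g$ is a polynomial in $Y'/Y,\dots,Y^{(i)}/Y$. It is therefore readable for $i\le d+4m$.

We next use Prony's method. Write

$$\prod_{i=1}^m(X^2+\omega_i^2)=\sum_{l=0}^{2m}\chi_lX^l,\qquad \chi_{2m}=1,\quad\chi_0\ne0 .$$

The function $G:=g^{(d+1)}$ is a combination, with nonzero coefficients, of the $2m$ distinct exponentials $\exp(\pm\sqrt{-1}\,\omega_it)$. Thus

$$\sum_{l=0}^{2m-1}\chi_l\,\frac{G^{(i+l)}}{g}=-\frac{G^{(i+2m)}}{g},\qquad i=0,\dots,2m-1 .$$

The matrix of this system has the form $VHV^\top$, where $V$ is an invertible Vandermonde matrix and $H$ is an invertible diagonal matrix. By Cramer's rule, each $\chi_l$ is readable.

Put $\tilde P:=P_k+m$, so that $\tilde P-g=\sum_i\cos(\omega_it+\theta_i)$. Then

$$\sum_{l=0}^{2m}\chi_l\,\frac{\tilde P^{(i+l)}}g=\sum_{l=0}^{2m}\chi_l\,\frac{g^{(i+l)}}g,\qquad i=d,d-1,\dots,0 .$$

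This system is triangular with diagonal entries $\chi_0$, so each $\tilde P^{(i)}/g$ is readable. Since $\tilde P^{(d)}=d!$, the function $g$ is readable. Hence so are the derivatives $\tilde P^{(i)}$ and, by Taylor's formula, the coefficients of $P_k$.

The three leading coefficients of $P_k$ are $1$, $-2(a+b)$ and $(a+b)^2+2ab$. Thus the coefficients of $(t-a)^2(t-b)^2$ are readable. Dividing by a monic polynomial and taking the monic square root of a monic square are both polynomial operations on coefficients. Therefore each $k_i$ is readable, and so is each $\omega_i$.

Finally, for $l=0,\dots,m-1$,

$$(\tilde P-g)^{(2l)}=\sum_i(-\omega_i^2)^lc_i,\qquad (\tilde P-g)^{(2l+1)}=-\sum_i(-\omega_i^2)^l\omega_is_i .$$

These Vandermonde systems are invertible, so each $c_i$ and $s_i$ is readable. □

**Lemma 7.3.** *There are real polynomials $E,B,Q_0,\dots,Q_m$ on $\mathbb R^{N+2}$ such that:*

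(a) *$Q_0\ge0$ and $\iota(S)=\{E=0,\ Q_0>0\}$.*

(b) *$Q_0$ is divisible by the coordinate $Y$, and $E,B,Q_1,\dots,Q_m$ vanish wherever $Q_0$ does.*

(c) *At $\iota(t,k,c,s)$, we have $B=w(k)Q_0$ and $Q_i=k_iQ_0$ for $i=1,\dots,m$.*

*Proof.* A point $\zeta$ lies in $\iota(S)$ exactly when the denominators of $\mathcal D$ are nonzero at $\zeta$, $\mathcal D(\zeta)\in S$, and $\iota(\mathcal D(\zeta))=\zeta$. After clearing denominators, this says that finitely many polynomials vanish and finitely many others do not.

Let $\tilde E$ be the sum of the squares of the former, and $\tilde Q$ the product of the latter. Include in $\tilde Q$ the coordinate $Y$ and the denominators of the readable functions $w,k_1,\dots,k_m$. None of these factors vanishes on $\iota(S)$, so $\iota(S)=\{\tilde E=0,\ \tilde Q\ne0\}$. Now take

$$E:=\tilde E\tilde Q,\qquad Q_0:=\tilde Q^2,\qquad B:=\tilde Q^2w,\qquad Q_i:=\tilde Q^2k_i .$$

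Each of these is a polynomial divisible by $\tilde Q$, and (a)–(c) follow. □

For a label $k$, choose $\theta_i=-\omega_ia$. Then $g$ vanishes at $a$ and $b$ and is positive between them. Let $Y_k$ equal $Y_{k,\theta}$ on $[a,b]$ and zero elsewhere. This *bump* is of class $C^{N+2}$, and $jY_k(t)\in\iota(S)$ for $t\in(a,b)$.

**Lemma 7.4.** *Let $Y\in C^N[0,1]$ satisfy $Y(0)=Y(1)=0$ and $E(jY)\equiv0$. Then each component of $\{t:Q_0(jY(t))>0\}$ is a gap, on which $Y=Y_k$ for some label $k$ of that gap.*

*Proof.* By Lemma 7.3(b), a component is an open interval $(\alpha,\beta)$ with $Q_0(jY)=0$ at both ends. On this interval, $jY(t)=\iota(\xi(t))$, where $\xi(t):=\mathcal D(jY(t))$.

Since $\mathcal D$ does not involve $Y^{(N)}$, the curve $\xi$ is of class $C^1$, and $\dot\xi(t_0)$ depends only on $jY(t_0)$. We may therefore compute $\dot\xi(t_0)$ using the function $Y_{k,\theta}$ with $jY_{k,\theta}(t_0)=jY(t_0)$. This gives

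$$\dot k=0,\qquad \dot c_i=-\omega_is_i,\qquad \dot s_i=\omega_ic_i$$

at every $t_0\in(\alpha,\beta)$. Hence $Y=Y_{k,\theta}$ on $[\alpha,\beta]$ for a fixed $k\in\mathcal K$ and a fixed $\theta$.

If $g(\alpha)\ne0$, then $jY(\alpha)\in\iota(S)$, contradicting $Q_0(jY(\alpha))=0$. Thus $g(\alpha)=0$, and similarly $g(\beta)=0$. All terms in (14) are non-negative, so

$$\{\alpha,\beta\}=\{a,b\},\qquad \omega_ia+\theta_i\in2\pi\mathbb Z,\qquad \omega_ib+\theta_i\in2\pi\mathbb Z .$$

Subtraction gives $k_i\in\mathbb Z$. So $k$ is a label of $(\alpha,\beta)$, and $Y=Y_k$ there. □

We can now assemble the problem.

**Theorem 7.5.** *There is an instance of Problem P with $r=2$ and polynomial $f$, $\mathcal L$, $\Phi$, $h_1,\dots,h_4$ such that, for every $\gamma\ge0$:*

(a) *Assumption 1 holds.*

(b) *There is exactly one optimal control $u^*=(u_1^*,u_2^*)$ in $\mathcal V$.*

(c) *$u_1^*$ is continuously differentiable, and $u_2^*$ is the Cantor function.*

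*Proof.* Give each label the weight

$$W(k):=\int_{a(k)}^{b(k)}Q_0(jY_k(t))\,dt>0 .$$

By (15) and Lemma 7.3(b), $W(k)\to0$ as $\|k\|\to\infty$. Thus each gap $I$ has a finite, nonempty set of labels of maximal weight. Let $k^I$ be the lexicographically largest of them, and put

$$Y_*:=\sum_IY_{k^I},\qquad \kappa_i:=\int_0^1Q_i(jY_*(t))\,dt,\quad i=0,\dots,m .$$

By (15), the series converges in $C^{N+2}[0,1]$. All derivatives of $Y_*$ of orders $0$ to $N+2$ vanish on the Cantor set, and $|Y_*^{(N+2)}|\le\frac12$.

Take states $x_0,\dots,x_{N+1+m}$, all initially zero, and write $\zeta:=(t,x_0,\dots,x_N)$. The dynamics are

$$\dot x_i=x_{i+1}\ \ (0\le i<N),\qquad \dot x_N=u_1-t,\qquad \dot x_{N+1+i}=Q_i(\zeta)\ \ (0\le i\le m).$$

These equations are solved by successive integration, so solutions exist on $[0,1]$. Impose (10) on $u_1$ and (11) on $u_2$, which gives part (a). Define

$$\mathcal L:=E(\zeta)^2+\big(Q_0(\zeta)u_2-B(\zeta)\big)^2,\qquad \Phi:=x_0^2+\sum_{i=0}^m(x_{N+1+i}-\kappa_i)^2 .$$

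Every feasible control has variation at least $2$, so $J\ge2\gamma$.

Let $u_1^*:=t+Y_*^{(N+1)}$ and $u_2^*:=\mathcal C$. The function $u_1^*$ increases from $0$ to $1$ with slope in $[\frac12,\frac32]$, so it satisfies (10). Thus $u^*$ is feasible, has variation $2$, and produces $x_0=Y_*$. By Lemma 7.3, $\mathcal L$ vanishes along this trajectory, both on the gaps and on the Cantor set. Also $\Phi=0$. Hence $J(u^*)=2\gamma$, and $u^*$ is optimal.

Now let $u$ be any optimal control, and put $Y:=x_0(\cdot|u)\in C^N[0,1]$. Its terminal and integral costs must both vanish, so Lemma 7.4 applies. The set $\{Q_0(jY)>0\}$ is therefore the union of a family $\mathcal I$ of gaps, each carrying a bump with some label $\hat k^I$. The condition $x_{N+1}(1)=\kappa_0$ reads

$$\sum_{I\in\mathcal I}W(\hat k^I)=\sum_{\text{all gaps }I}W(k^I).$$

Since $0<W(\hat k^I)\le W(k^I)$, every gap belongs to $\mathcal I$ and every $\hat k^I$ has maximal weight. By Lemma 7.3(c), the remaining terminal conditions become

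$$\sum_I\big(k_i^I-\hat k_i^I\big)W(k^I)=0,\qquad i=1,\dots,m .$$

These series converge absolutely, since their terms are integrals of a bounded function over disjoint intervals.

For $i=1$, all terms are non-negative by the choice of $k^I$, so $\hat k_1^I=k_1^I$ for every $I$. The same argument then applies to $i=2,\dots,m$ in turn. Thus $Y=Y_*$ on every gap, and $u_1=u_1^*$ almost everywhere. Moreover, $Q_0u_2=B$ almost everywhere, so $u_2=w(k^I)=\mathcal C$ almost everywhere on each gap $I$. The gaps have full measure and both controls lie in $\mathcal V$, so $u=u^*$. □

The linear growth condition of [8] can also be met. Divide $Q_0,\dots,Q_m$ by a common high power of $1+\|\zeta\|^2$ in the dynamics, the weights and the constants $\kappa_i$. The proof is unchanged, and $f$ becomes a rational analytic function of linear growth.

## 8. Conclusion.

We have asked whether an analytic optimal control problem, posed over controls of bounded variation, can force its solution to have a Cantor part. With one input it cannot, whatever the analytic constraints. Apart from countably many steep times, the roughness of a control lies where the constraints leave room, and there a piecewise-constant control does at least as well. Infinitely many jumps may nevertheless be needed. With two inputs, a polynomial problem can force the Cantor function itself.

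The two-input problem is not convex, and its state dimension, which comes from a Diophantine representation, is large. We do not know the smallest dimension in which a Cantor part can be forced, or whether it can be forced in an analytic problem with linear dynamics, convex cost and convex constraints.

## REFERENCES

[1] L. Ambrosio, N. Fusco, and D. Pallara, "Functions of Bounded Variation and Free Discontinuity Problems," Oxford University Press, Oxford, 2000.

[2] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Annales de l'Institut Henri Poincaré C, **36** (2019), 327-346.

[3] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Transactions on Automatic Control, **63** (2018), 2046-2060.

[4] G. Colombo, K. T. Nguyen, and L. V. Nguyen, *Non-Lipschitz points and the SBV regularity of the minimum time function*, Calculus of Variations and Partial Differential Equations, **51** (2014), 439-463.

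[5] M. Davis, *Hilbert's tenth problem is unsolvable*, American Mathematical Monthly, **80** (1973), 233-269.

[6] J. Denef and L. Lipshitz, *Decision problems for differential equations*, Journal of Symbolic Logic, **54** (1989), 941-950.

[7] D. Hafemeyer, F. Mannel, I. Neitzel, and B. Vexler, *Finite element error estimates for one-dimensional elliptic optimal control by BV functions*, Mathematical Control and Related Fields, **10** (2020), 333-363.

[8] R. Loxton, Q. Lin, V. Rehbock, and K. L. Teo, *Control parameterization for optimal control problems with continuous inequality constraints: New convergence results*, Numerical Algebra, Control and Optimization, **2** (2012), 571-599.

[9] R. Loxton, K. L. Teo, V. Rehbock, and K. F. C. Yiu, *Optimal control problems with a continuous inequality constraint on the state and the control*, Automatica, **45** (2009), 2250-2257.

[10] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, Journal of the Mathematical Society of Japan, **18** (1966), 398-404.

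[11] L. A. Rubel, *A universal differential equation*, Bulletin of the American Mathematical Society (New Series), **4** (1981), 345-349.

[12] S. Saks, "Theory of the Integral," 2nd edition, Monografie Matematyczne, Warsaw, 1937.

[13] E. D. Sontag, *Universal nonsingular controls*, Systems and Control Letters, **19** (1992), 221-224.

[14] H. J. Sussmann, *Single-input observability of continuous-time systems*, Mathematical Systems Theory, **12** (1979), 371-393.

[15] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Revista Matemática Iberoamericana, **2** (1986), 307-317.

[16] K. L. Teo and L. S. Jennings, *Optimal control with a cost on changing control*, Journal of Optimization Theory and Applications, **68** (1991), 335-357.
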